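# Weak shocks hide faults: limits of finite-time fault diagnosis for hyperbolic conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear heterodirectional hyperbolic systems, faults from a known signal class can, under a rank condition, be computed exactly from boundary data on a finite window, whatever the initial state. This paper shows that the property is lost for the nonlinear equations of gas pipelines and open channels once shocks are admitted. The setting is a heterodirectional $2\times2$ system of conservation laws with genuinely nonlinear fields and curved wave curves, whose complete state is measured at both ends. For every window length there is a fault-free flow of arbitrarily small total variation whose measurements are reproduced exactly by every sufficiently small Lipschitz process or sensor fault, with a suitable initial state. The measurements do not determine the final state either. The result on faults extends to balance laws, near any given piecewise smooth flow of small amplitude with the same shock pattern. Finally, a constant process fault in a section of an unbounded domain is considered. For long windows and solutions of small size $\varepsilon$, the best possible accuracy lies between two powers of $\varepsilon$ whose exponents grow linearly with the window length.

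## 1 Introduction

### 1.1 Background and motivation

Gas pipelines and open channels are described by two nonlinear conservation or balance laws with waves travelling in opposite directions (see, e.g., [3]). Model-based diagnosis for such plants commonly starts from a linear model (see [1] for leak detection). For linear heterodirectional ODE-PDE systems, Fischer and Deutscher [11] obtained a particularly strong result. Under a rank condition, a fault generated by a finite-dimensional signal model equals an integral of the known signals over a window of length $T>T_0$. Here $T_0$ is the sum of the longest transport times in the two directions. The formula is exact and does not involve the initial state. This raises the question whether such a fault diagnosis equation, possibly a nonlinear one, exists for the plant itself.

For classical solutions, the observability theory in [14] points to a positive answer. Nonlinear waves steepen into shocks, however, so that entropy solutions have to be considered. For these, the literature mainly treats control. Finite-time controllability can fail [5], but positive results hold for the Euler equations [12, 13] and for linearly degenerate systems [15]. A geometric characterization is the subject of the recent preprint [16], and boundary stabilization is studied in [9].

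It is also well known that shocks erase information about the initial state (see, e.g., [8]). This alone is no obstacle to diagnosis, which asks only for the fault or the present state. Whether these are determined by the boundary data of an entropy solution on a finite window appears to have been open.

### 1.2 Contribution

The answer is negative for a class of $2\times2$ systems containing the isentropic Euler and Saint-Venant equations. Two arbitrarily weak shocks running back and forth suffice to hide every small enough fault on a window of any prescribed length (Theorem 1). All small Lipschitz perturbations of the boundary data of this flow are again data of fault-free solutions. Hence, near this flow the data obey no relation on which a residual could be based. Exact finite-time observers do not exist either. The result on faults persists with friction and slope terms, near any given piecewise smooth flow of small amplitude with this shock pattern (Theorem 2).

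The reason is that a shock can act as an unmeasured actuator. Waves of its own family are absorbed by it and never reach a sensor. They do change its strength, and thereby emit a weak wave of the other family. This wave can cancel the signature of a fault. The absorbed waves are supplied in the same way by the preceding shock, and so on back to the initial time. The proof turns this cascade into a trajectory planning problem that is solved backward in time. Cancelling waves by interactions with shocks is an idea of Glass [12, 13], who used it for boundary control. In the present problem no control is available, because all traces are prescribed, including the times and strengths with which the shocks enter and leave.

The loss of exactness is then quantified. For a constant process fault, the optimal threshold is bounded from both sides by powers of the size of the solutions (Theorem 3). The upper bound combines the $L^1$ theory of [7] with a kernel of the linear theory, by an argument in the spirit of Crandall and Tartar [10]. The two exponents are both linear in $T$, but their slopes differ.

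### 1.3 Organization

Section 2 states the diagnosis problems. Hidden faults are constructed in Section 3, and the achievable accuracy is estimated in Section 4. Section 5 applies the results to gas and water flow.

## 2 Problem formulation

Consider the *faulty system of conservation laws*

$$\partial_tx+\partial_zF(x)=g(x,z,t),\tag{1a}$$

$$y^\nu(t)=x(\nu,t)+h^\nu(t),\qquad \nu=0,1,\tag{1b}$$

for $(z,t)\in(0,1)\times(0,T)$. The state $x(z,t)\in\mathbb R^2$ is the deviation from a constant operating point, the flux $F$ is smooth, and the initial state is unknown.

The *process fault* $g$ and the *sensor faults* $h^\nu$ are unknown Lipschitz functions. As $g$ may depend on $x$, it covers pressure-dependent leaks. If a boundary value is known only through its command signal, $h^\nu$ also represents an actuator fault. Since the complete traces are measured, no boundary conditions need to be specified.

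Let $\lambda_k$ and $r_k$ be the eigenvalues and right eigenvectors of $F'$. The following is assumed at $x=0$ for $k=1,2$.

* **(A1)** The system is heterodirectional: $\lambda_1<0<\lambda_2$.
* **(A2)** The fields are genuinely nonlinear: $r_k\cdot\nabla\lambda_k\ne0$.
* **(A3)** The wave curves are curved: $\det[\,r_k,\ (r_k\cdot\nabla)r_k\,]\neq0$.

The transport times are $\tau_k=1/|\lambda_k(0)|$, and $T_0=\tau_1+\tau_2$ as in [11].

The *size* of a solution is $\sup_t\big(\sup_z|x|+\mathrm{TV}\,x(\cdot,t)\big)$. An *admissible solution* is a weak solution of small size that is continuous in $t$ with values in $L^1_{\rm loc}$ and whose jumps are Lax shocks (see [4]). The symbol $\|\cdot\|$ denotes the supremum norm plus the Lipschitz constant.

Three problems are investigated, each using only $y^0$ and $y^1$ on $[0,T]$:

1. *fault detection*: decide whether a fault is present,
2. *state reconstruction*: determine $x(\cdot,T)$ in the fault-free case, and
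3. *fault estimation*: determine a constant fault as accurately as possible.

In the third problem, $h^\nu=0$ and

$$g=e(z)Ef,\qquad \int_0^1e(z)\,dz=1.\tag{2}$$

The vector $E\ne0$ and the Lipschitz profile $e$, supported in $[0,1]$, are known, and $f\in\mathbb R$ is unknown. Here $[0,1]$ is regarded as the monitored section of a long pipe. Accordingly, solutions are defined on $\mathbb R\times[0,T]$ and are constant near $z=-\infty$ and near $z=+\infty$.

The *optimal threshold* $f_B(T,\varepsilon)$ is the supremum of $|f-\tilde f|$ over all pairs of such admissible solutions that have size at most $\varepsilon$, faults $|f|,|\tilde f|\le\varepsilon$ and equal traces at $z=0$ and $z=1$. The smallest worst-case error of any estimator, linear or not, is $f_B/2$.

## 3 Construction of hidden faults

A reference flow with shocks of small strength $\sigma$ is constructed first. It is then modified cell by cell, from the end of the window to its beginning. In Sections 3.1–3.4, the positive constants $c,C$ depend only on $F$ and $T$.

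### 3.1 Shock relations

Let $w=(w_1,w_2)$ be Riemann invariants near $x=0$, with $r_i=\partial x/\partial w_i$ and $\partial\lambda_i/\partial w_i>0$. For Lipschitz solutions, (1a) is equivalent to

$$\partial_tw_i+\lambda_i(w)\,\partial_zw_i=g_i(w,z,t),\qquad g_i=\nabla w_i\cdot g,\qquad i=1,2.\tag{3}$$

Describe a shock of family $k$ by $t=\theta(z)$. Let $w^+$ be the state above it (later) and $w^-$ the state below it (earlier), and put $j=3-k$. The Rankine–Hugoniot conditions take the form (see [4, Ch. 5])

$$w_k^-=w_k^++s,\qquad w_j^-=w_j^++s^3B_k(w^+,s),\qquad \theta'=\Theta_k(w^+,s).\tag{4}$$

The functions $B_k,\Theta_k$ are smooth, and

$$1/\Theta_k=\tfrac12\big(\lambda_k(w^+)+\lambda_k(w^-)\big)+O(s^2).\tag{5}$$

In particular, $\partial_s\Theta_k\ne0$. The jump is a Lax shock if and only if $(-1)^ks<0$. Appendix A shows that (A2) and (A3) imply $B_k(0,0)\ne0$.

For reference Lax shocks with strengths $|s|\in[\sigma/2,2\sigma]$, this has three consequences.

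**(S1)** By (5), the shock is faster than the $k$-characteristics below it: $|\lambda_k(w^-)|\le1/|\Theta_k|-c\sigma$.

**(S2)** Since $|\partial_s(s^3B_k)|\ge c\sigma^2$, the second equation in (4) can be solved for $s$. This gives

$$s=J_k(w^+,w_j^-),\qquad |\nabla J_k|\le C\sigma^{-2},\tag{6}$$

for arguments within $c\sigma^3$ of the reference values. The solution is unique within $\sigma/4$ of the reference value of $s$.

**(S3)** Suppose a state is joined to one given state by a 1-shock and to another by a 2-shock, on either side. By (4), each of its invariants equals an invariant of a given state, up to a term with derivatives of order $\sigma^2$. By the implicit function theorem, such a state persists when the given states are perturbed by at most $c\sigma$, and it depends on them with Lipschitz constant $C$.

### 3.2 Reference flow

A *two-shock flow* is a solution with the pattern of Figure 1. There are interior points $V_0,\dots,V_{N+1}$ and boundary points $P_m^\nu=(\nu,t_m^\nu)$, $m=0,\dots,N$, with $t_0^\nu<0$ and $t_N^\nu>T$. The only jumps are 1-shocks along $V_mP_m^0$ and $P_m^1V_{m+1}$, and 2-shocks along $V_mP_m^1$ and $P_m^0V_{m+1}$. They bound diamonds $D_m$ and triangles $L_m^\nu$. The two upper edges of a diamond form its *roof*.

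```
                   V(m+1)
                 /        \
         P0(m)      D(m)     P1(m)            t
           |     \        /     |             ^
           | L0(m)  V(m)  L1(m) |             |
           |     /        \     |             +--> z
         P0(m-1)   D(m-1)    P1(m-1)
```

*Figure 1. Two shocks that cross and are reflected at the ends.*

A piecewise constant flow of this kind exists on the whole line. Put

$$N=\lceil 2T/T_0\rceil+1\tag{7}$$

and number the shocks of each family by $0,\dots,N+1$. Let $x_{m,n}$ denote the state after the 1-shocks up to $m$ and the 2-shocks up to $n$ have passed. Starting from $x_{-1,-1}=0$, define $x_{m,-1}$ and $x_{-1,n}$ by successive shocks of strength $\sigma$. Define $x_{m,n}$ as the middle state of the Riemann problem with left state $x_{m-1,n}$ and right state $x_{m,n-1}$. By (4), each crossing changes the strengths by $O(\sigma^3)$. Thus all waves are Lax shocks with strengths in $[\sigma/2,2\sigma]$ when $\sigma$ is small.

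It remains to place the crossing $p_{m,n}$ of the $m$th 1-shock with the $n$th 2-shock. Set $V_m=p_{m,m}$, $P_m^0=p_{m,m+1}$ and $P_m^1=p_{m+1,m}$, and impose three requirements:

* consecutive crossings on a shock are joined with the slope given by (4),
* $P_m^\nu$ lies on $z=\nu$ for $m=0,\dots,N$, and
* $V_N=\big(\tfrac12,\,T-\tfrac14\min(\tau_1,\tau_2)\big)$.

These are $2(N+2)^2$ linear equations for as many coordinates. For $\sigma=0$ the shocks are lines $t=\alpha_m-\tau_1z$ and $t=\beta_n+\tau_2z$, and the second requirement reads

$$\beta_{m+1}=\alpha_m,\qquad \alpha_{m+1}=\beta_m+T_0.$$

Hence the solution is unique. It consists of two families of parallel lines with time spacing $T_0/2$, all $V_m$ lie on $z=\frac12$, and (7) gives $t_0^\nu<0$ and $t_N^\nu>T$.

For small $\sigma$ the linear system therefore has a solution within $O(\sigma)$ of this one. Continue each shock beyond its first and last crossing with its Rankine–Hugoniot speed. For small $\sigma$, shocks of the same family do not meet in the bounded time range considered. The result is a fault-free two-shock flow $\bar x$ on the line, of size at most $C\sigma$. In the sequel, a bar marks its states, strengths and curves.

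### 3.3 Backward trajectory planning

Let $\|g\|+\|h^0\|+\|h^1\|\le\delta$, and extend the faults to all arguments with comparable norms. The aim is a solution of (1a) with the *required traces*

$$x(\nu,t)=\bar x(\nu,t)-h^\nu(t),\qquad\nu=0,1.\tag{8}$$

The points $P_m^\nu$ stay fixed, whereas the shocks and their crossings may move.

The required trace jumps at $P_m^\nu$. By (S3), its two one-sided limits determine a *corner state*, joined to them by the two shocks meeting at $P_m^\nu$. The corner state lies within $C\delta$ of the reference state of $D_m$.

The following estimate for the transport equation $\partial_tv+\lambda\partial_zv=b$ is used repeatedly. It is applied only in regions bounded by straight lines and Lipschitz graphs.

**Lemma 1.** *Let $\|\lambda\|\le C$. Let continuous data $\varphi$ be given on a curve made of at most four $C^1$ arcs $\Sigma_l$. Assume that the characteristics cross all arcs in the same direction, and cross $\Sigma_l$ at an angle of at least $\vartheta_l$. In a region joined to the curve by characteristics of bounded length,*

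$$\sup|v|\le\sup|\varphi|+C\sup|b|,\qquad \|v\|\le C\max_l\ \vartheta_l^{-1}\big(\|\varphi|_{\Sigma_l}\|+\|b\|\big).$$

*Proof.* The solution is the value of $\varphi$ at the foot of the characteristic plus the integral of $b$ along it. Characteristics through two points at distance $d$ stay within $Cd$ of each other by Gronwall's lemma. If they meet the same arc $\Sigma_l$, their feet and their lengths differ by at most $Cd/\vartheta_l$. This proves the bound in the part of the region belonging to each arc. These parts fit together continuously because $\varphi$ is continuous. ∎

The construction proceeds by descending induction on $m$. The induction hypothesis is as follows.

**H$(m,\eta)$.** The roof of $D_m$ has been fixed. A solution $w^D$ of (3) is known below it, down to one time unit before $\bar V_m$, and it takes the corner states at $P_m^0$ and $P_m^1$. It has an extension to the plane with $\|w^D-\bar w^D\|\le\eta$.

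Assume H$(m,\eta)$ with $\delta\le\eta\le c\sigma^5$. The next four steps establish H$(m-1,C\sigma^{-3}\eta)$.

**Step 1: cancellation in the triangles.** Consider $L_m^0$, with reference state $\bar w$, and seek $w=\bar w+v$. Let $\mathcal K$ be the set of functions $\hat v:[0,1]\times\mathbb R\to\mathbb R^2$ with $\|\hat v\|\le\sigma^2$. For $\hat v\in\mathcal K$, consider the linear equations

$$\partial_tv_i+\lambda_i(\bar w+\hat v)\,\partial_zv_i=g_i(\bar w+\hat v,z,t).\tag{9}$$

Condition (8) prescribes $v(0,t)$ for $t_{m-1}^0<t<t_m^0$. Continue these data by constants. Their norm is at most $C\delta$.

First solve (9) for $v_2$, starting from $z=0$. Lemma 1 gives $\|v_2\|\le C\delta$.

Next choose the upper edge $t=\alpha(z)$ and its strength so that the jump of the second invariant is exactly the one needed:

$$\alpha'=\Theta_1(w^D,s),\qquad s=J_1(w^D,\bar w_2+v_2),\qquad\alpha(0)=t_m^0.\tag{10}$$

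All functions are evaluated at $(z,\alpha(z))$. This ODE has a Lipschitz right-hand side, and (6) yields on $[0,1]$

$$\|s-\bar s\|+\sup|\alpha'-\bar\alpha'|\le C\sigma^{-2}\eta.\tag{11}$$

Finally solve (9) for $v_1$ in $t\le\alpha(z)$. The data are the required trace on $z=0$ and

$$\bar w_1+v_1=w_1^D+s\qquad\text{on }t=\alpha(z).$$

They agree at $P_m^0$, because $w^D$ takes the corner state there and the solution in (6) is unique. The slopes of $\alpha$ and of the characteristics of (9) are within $O(\sigma^2)$ of their reference values. By (S1), the 1-characteristics therefore leave $\alpha$ into $t<\alpha(z)$ as $z$ increases, at an angle of at least $c\sigma$. Continue $v_1$ above $\alpha$ constantly in $t$. Lemma 1 and (11) give

$$\sup|v|\le C\sigma^{-2}\eta,\qquad\|v\|\le C\sigma^{-3}\eta\le\sigma^2.\tag{12}$$

Thus $\hat v\mapsto v$ maps $\mathcal K$ into itself. The set $\mathcal K$ is convex and compact for locally uniform convergence. The map is continuous, because the characteristics and $\alpha$ solve ODEs with uniformly Lipschitz right-hand sides and intersect transversally. The Schauder–Tychonoff theorem provides a fixed point.

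The resulting function $w^0=\bar w+v$ solves (3) below $\alpha$, has the required trace, and satisfies (4) with $w^D$ along $\alpha$. Exchanging the two ends and the two families gives $w^1$ and an upper edge $\beta$ for $L_m^1$.

**Step 2: the crossing.** By (11), $\alpha$ and $\beta$ meet in exactly one point $V_m=(z_V,t_V)$, within $C\sigma^{-2}\eta$ of $\bar V_m$. Their parts up to $V_m$ become the lower edges of $D_m$.

By (S3), there is a state $w^V$ that lies below a 2-shock with upper state $w^0(V_m)$ and below a 1-shock with upper state $w^1(V_m)$. By (12), it is within $C\sigma^{-2}\eta$ of the reference state of $D_{m-1}$.

**Step 3: steering the incoming shocks.** The 2-shock that starts at $P_{m-1}^0$ has to arrive at the displaced point $V_m$. Prescribe the second invariant on its lower side as

$$\omega_\mu(z)=\omega_0(z)+\mu z(z_V-z),\qquad0\le z\le z_V.$$

Here $\omega_0$ is affine, equal at $z=0$ to the second invariant of the corner state at $P_{m-1}^0$, and equal at $z_V$ to $w_2^V$. According to (4), the shock solves

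$$\theta'=\Theta_2(w^0,\ \omega_\mu-w_2^0),\qquad\theta(0)=t_{m-1}^0,$$

with $w^0$ evaluated at $(z,\theta(z))$. Expand about the reference values and use the first bound in (12). This gives

$$\theta(z_V)-t_V=\tfrac16z_V^3\,\partial_s\Theta_2\;\mu+O(\sigma^{-2}\eta+\mu^2).\tag{13}$$

The left-hand side is continuous in $\mu$, and $|\partial_s\Theta_2|\ge c$. Hence it vanishes for some $|\mu|\le C\sigma^{-2}\eta$.

For this $\mu$, the curve $\theta$ is the lower edge of $L_m^0$, and (4) defines the state on its lower side. That state equals the corner state at $P_{m-1}^0$ and equals $w^V$ at $V_m$. Its deviation $\varphi$ from the reference state satisfies

$$\|\varphi_2\|\le C\sigma^{-2}\eta,\qquad\|\varphi_1\|\le C\sigma^{-3}\eta.\tag{14}$$

The 1-shock from $P_{m-1}^1$ is steered in the same way, with the indices in (14) exchanged. This fixes the roof of $D_{m-1}$ and continuous data on it.

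**Step 4: the next diamond.** Continue the roof horizontally beyond $P_{m-1}^0$ and $P_{m-1}^1$, with constant data. Let $\bar w$ now be the reference state of $D_{m-1}$. Consider (9) with $\|\hat v\|\le\sigma^2$ on a horizontal strip that contains the roof and reaches one time unit below $\bar V_{m-1}$.

By (S1), both characteristic families cross the extended roof from below as $t$ increases. The $k$-characteristics meet the $k$-shock at an angle of at least $c\sigma$. All other angles are at least $c$. The small angle thus occurs only together with the smaller bound in (14), and Lemma 1 gives

$$\|v\|\le C\sigma^{-3}\eta\le\sigma^2.$$

Continue $v$ constantly in $t$ above the roof and below the strip. The fixed point argument of Step 1 yields a solution of (3) below the roof with the prescribed data. This proves H$(m-1,C\sigma^{-3}\eta)$.

### 3.4 Fault detection and state reconstruction

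To start the induction, take the reference roof of $D_N$, which lies in $t>T$. Prescribe on it any deviation of norm at most $C\delta$ that matches the two corner states. Step 4 gives H$(N,C\sigma^{-1}\delta)$. All $N$ induction steps are then possible if

$$\delta\le c\,\sigma^{3N+3}.\tag{15}$$

The cells obtained cover $[0,1]\times[0,T]$. The constructed function solves (1a) in each cell, satisfies (4) on each edge in the window, and has the traces (8). Every $s$ stays within $\sigma/4$ of its reference value, so all jumps are Lax shocks. The size is at most $C\sigma$.

The freedom on the last roof also settles the second problem. Let $g=0$ and $h^\nu=0$, and fix any $\delta>0$ satisfying (15). Choose the deviation $v_1$ positive on the roof of $D_N$, except at its two ends. For small $\sigma$, the point $(\frac12,T)$ lies inside $D_N$, and its 1-characteristic meets the roof away from the ends. Since $v_1$ is constant along this characteristic, $v_1(\frac12,T)>0$.

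By (7), $3N+3\le6T/T_0+9$. This proves the main result.

**Theorem 1 (Hidden faults).** *Assume (A1)–(A3) and let $T>0$. There are $c_T,C_T,\sigma_T>0$ such that, for $0<\sigma\le\sigma_T$, the fault-free flow $\bar x$ of Section 3.2 has size at most $C_T\sigma$ and the following properties.*

*(i) For all faults with*

$$\|g\|+\|h^0\|+\|h^1\|\le c_T\,\sigma^{6T/T_0+9},$$

*system (1) has an admissible solution of size at most $C_T\sigma$ with $y^\nu=\bar x(\nu,\cdot)$ almost everywhere on $[0,T]$, $\nu=0,1$. If $h^0=h^1=0$ and $g$ vanishes for $z\notin[0,1]$, then $\bar x$ continues it to an admissible solution on the line with the same size bound.*

*(ii) There is a fault-free admissible solution $x$ of size at most $C_T\sigma$ with the same traces as $\bar x$ on $[0,T]$ and with $x(\cdot,T)\ne\bar x(\cdot,T)$.*

Consequently, a detector that raises no false alarm on small admissible solutions misses each of these faults for some initial state. This holds however the data are processed. For process faults, additional sensors outside $(0,1)$ do not help.

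### 3.5 Balance laws

Friction and slope lead to

$$\partial_tx+\partial_zF(x)=G(x,z,t)+g(x,z,t)\tag{16}$$

with a known smooth $G$. Let $\bar x$ now be a given fault-free two-shock flow of (16). Assume that it is smooth up to the boundary of each cell, and that its shocks are smooth curves of nonvanishing strength. Assume also that its values lie in a neighbourhood of the origin small enough for Section 3.1 to apply. In this subsection, constants may depend on $\bar x$ and $G$, and $\eta$ is small. The construction needs three changes.

*Extension of the reference.* Extend $\bar w$ from each cell, each shock curve and $G$ smoothly, with bounded derivatives. With $G_i=\nabla w_i\cdot G$, the deviation has to solve

$$\partial_tv_i+\lambda_i(\bar w+v)\,\partial_zv_i=g_i+H_i(v,z,t)+R_i(z,t),\tag{17}$$

where

$$H_i=G_i(\bar w+v)-G_i(\bar w)-\big(\lambda_i(\bar w+v)-\lambda_i(\bar w)\big)\partial_z\bar w_i,$$

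$$R_i=G_i(\bar w)-\partial_t\bar w_i-\lambda_i(\bar w)\,\partial_z\bar w_i.$$

The residual $R_i$ vanishes to infinite order on the reference cell. Multiply it by a cutoff equal to one within distance $\sqrt\eta$ of the cell and to zero beyond $2\sqrt\eta$. Then $\|R_i\|\le C\eta$.

Likewise, the extended reference satisfies (4) up to errors of norm $C\eta$ on each edge prolonged by $\sqrt\eta$. Step 1 is therefore carried out only up to a distance $\sqrt\eta$ beyond the abscissa of $\bar V_m$.

*Fixed points.* Freeze $H_i$ at $\hat v$ as well. In Step 1, let $\|\cdot\|_\zeta$ be the norm on $\{0\le z\le\zeta\}$. Since $H_i$ is smooth and vanishes at $v=0$, one has $\|H_i(\hat v)\|_\zeta\le C\|\hat v\|_\zeta$. Gronwall's lemma applied to (10) gives

$$\|\alpha-\bar\alpha\|_\zeta\le C(\eta+\|v_2\|_\zeta).$$

The data for $v_1$ on $\alpha$ obey the same bound. Indeed, they are a smooth function of $z$, $\alpha-\bar\alpha$, $w^D-\bar w^D$ and $v_2$, which has norm $O(\eta)$ when the last three arguments vanish. Integrating along characteristics as in Lemma 1, first for $v_2$ and then for $v_1$, yields

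$$\|v\|_\zeta\le C\eta+C\sup_{z\le\zeta}|\hat v|+C\int_0^\zeta\|\hat v\|_z\,dz.$$

The boundary data imply $|v(0,\cdot)|\le C_0\eta$, with $C_0$ independent of $\hat v$. Impose this on $\hat v$, too. The supremum is then at most $C_0\eta$ plus the integral, so that

$$\|v\|_\zeta\le C_1\eta+C_1\int_0^\zeta\|\hat v\|_z\,dz.$$

Hence the convex compact set given by $|\hat v(0,\cdot)|\le C_0\eta$ and $\|\hat v\|_\zeta\le C_1\eta\,e^{C_1\zeta}$ for all $\zeta$ is invariant, and it replaces $\mathcal K$. The same argument applies in Step 4, with $\zeta$ the time measured downward from the top of the strip.

*Steering.* In Step 3, let $\omega_0$ be the reference value of $w_2^-$ along $\bar\theta$, plus the affine function that produces the required end values. Then

$$(\theta-\bar\theta)'=p(z)(\theta-\bar\theta)+q(z)\,\mu z(z_V-z)+O(\eta+\mu^2),$$

with $p$ bounded and $q=\partial_s\Theta_2$ bounded away from zero. Variation of constants gives (13) with another nonzero coefficient of $\mu$. So $|\mu|\le C\eta$, and the deviation on the roof has norm at most $C\eta$.

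Thus H$(m,\eta)$ implies H$(m-1,C\eta)$. All shocks move by at most $C\eta<\sqrt\eta$, so the cutoffs equal one on the actual cells and (16) holds there. This establishes the following theorem.

**Theorem 2 (Balance laws).** *Assume (A1)–(A3), and let $\bar x$ be a piecewise smooth two-shock flow of (16) as specified above. There is $\delta>0$ such that, for all faults with $\|g\|+\|h^0\|+\|h^1\|\le\delta$, equation (16) has a piecewise Lipschitz weak solution with Lax shocks whose measurements (1b) equal the traces of $\bar x$ almost everywhere on $[0,T]$.*

## 4 Fault estimation

Consider again (1), now with the constant fault (2). Fix $\tau>\max(\tau_1,\tau_2)$. In this section, constants without a subscript $T$ depend only on $F$, $e$, $E$ and $\tau$.

Let $x,\tilde x$ be solutions with faults $f,\tilde f$ and equal traces, and put $d(t)=\int_0^1|x-\tilde x|\,dz$. Integration of (1a) gives the balance

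$$(t_2-t_1)\,|E|\,|f-\tilde f|\le d(t_1)+d(t_2).\tag{18}$$

The task is therefore to bound the unmeasured difference $d$.

### 4.1 Solutions without shocks

Suppose that both solutions have small amplitude and Lipschitz constant at most one, and that $|f|,|\tilde f|\le1$. By (3),

$$\big(\partial_z+\lambda_i(w)^{-1}\partial_t\big)(w_i-\tilde w_i)=O\big(|w-\tilde w|+|f-\tilde f|\big),$$

and $w=\tilde w$ at $z=0$. Gronwall's lemma in $z$, as in the sidewise method of [14], gives $d(t)\le C|f-\tilde f|$ for $\tau\le t\le T-\tau$. By (18), $f=\tilde f$ as soon as $(T-2\tau)|E|>2C$.

Exact identification in finite time thus survives the nonlinearity in this class. Its failure in Theorem 1 is caused by the shocks.

### 4.2 Decay of the unmeasured difference

Following a standard device (cf. [2]), introduce $a(z)=f\int_{-\infty}^ze$ and write (1a) as

$$\partial_tx+\partial_z\big(F(x)-Ea\big)=0,\qquad\partial_ta=0.\tag{19}$$

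This system is strictly hyperbolic with speeds $\lambda_1<0<\lambda_2$. Its outer fields are genuinely nonlinear and its middle field is linearly degenerate. Three known results apply to data of small size.

**(F1)** There is an $L^1$-Lipschitz semigroup $S_t$ of admissible solutions, obtained as limits of front tracking approximations. It has finite propagation speed and increases the size by at most a constant factor [4, Chs. 7 and 8].

**(F2)** Along two front tracking approximations, the functional $\sum_i\int|q_i|W_i\,dz$ is nonincreasing, up to errors that vanish in the limit [7], [4, Ch. 8]. The $q_i$ are the coordinates of the difference of the two states along the shock curves. The weights have the form $W_i=1+\kappa_1A_i+\kappa_2Q$, with fixed $\kappa_1,\kappa_2$. Here $A_i$ is a sum of wave strengths and $Q$ is the sum of the two interaction potentials.

**(F3)** Every $L^1$-continuous weak solution with values in the domain of the semigroup and with admissible jumps is a semigroup trajectory [6].

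These results concern integrable data. The functions used here are constant for large $|z|$. They can be cut off so far away that the resulting Riemann waves play no role before time $T$.

Let $r_1,r_2$ now be the tangent vectors at the origin to the outer shock curves in (F2), and let $l_1,l_2$ be the dual basis of $\mathbb R^2$. Put $\|\Delta\|_*=\sum_i\int_{\mathbb R}|l_i\Delta|\,dz$. Consider two trajectories of size $O(\varepsilon)$ with the same $a$, and let $\Delta$ be the difference of their $x$-components. Then $W_i=1+O(\varepsilon)$. Up to $O(\varepsilon)|\Delta|$, the outer coordinates equal $l_i\Delta$ and the middle one vanishes. Hence (F2) gives

$$\|\Delta(t)\|_*\le(1+C\varepsilon)\|\Delta(0)\|_*.\tag{20}$$

This near-contraction on the line implies a strong contraction on the monitored section.

**Lemma 2.** *If, in addition, $\Delta(0)$ is supported in $[0,1]$, then*

$$\|\Delta(\tau)\|_{L^1(0,1)}\le C\varepsilon\,\|\Delta(0)\|_{L^1(0,1)}.$$

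*Proof.* Split $\Delta(0)$ into the four terms $\pm(l_i\Delta(0))_\pm\,r_i$, and add them one at a time. All intermediate data have size $O(\varepsilon)$. By the triangle inequality, it suffices to treat $\Delta(0)=\psi r_i$ with $\psi\ge0$. Put $M=\int\psi=\|\Delta(0)\|_*$ and $\lambda=\lambda_i(0)$.

Since $|\lambda|\tau>1$, there is a smooth $\phi:\mathbb R\to[0,1]$ of compact support that equals one on $[0,1]$ and zero on $[0,1]-\lambda\tau$. Use $\phi(z-\lambda t)\,l_i$ as a kernel in the weak form of (19). This gives

$$\frac{d}{dt}\int\phi(z-\lambda t)\,l_i\Delta\,dz=\int\phi'(z-\lambda t)\,l_i\big(F(x)-F(x-\Delta)-F'(0)\Delta\big)\,dz.$$

By (20), the right-hand side is $O(\varepsilon M)$. The integral on the left starts at $M$, so it is at least $(1-C\varepsilon)M$ at $t=\tau$. At that time the kernel vanishes on $[0,1]$. Hence the exterior of $[0,1]$ contributes at least $(1-C\varepsilon)M$ to $\|\Delta(\tau)\|_*$. By (20), at most $2C\varepsilon M$ is left for $[0,1]$. ∎

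### 4.3 The optimal threshold

Let $x,\tilde x$ be a pair from the definition of $f_B$. Replace $\tilde x$ by $x$ outside $(0,1)$. As the traces agree, the result is a weak solution with fault $\tilde f$ and size $O(\varepsilon)$.

It is also admissible. A jump at a point of $z=0$ or $z=1$ has nonzero speed. On a half-plane it is therefore a limit of rescalings of $x$, and such limits are again semigroup trajectories. By (F3), both $x$ and the modified $\tilde x$ are trajectories of (19).

At time $k\tau$, start an auxiliary trajectory from $\tilde x(\cdot,k\tau)$, but with the fault $f$. By (F1), after time $\tau$ it differs from $\tilde x$ by at most $C|f-\tilde f|$ in $L^1(0,1)$. Its difference from $x$ is bounded by Lemma 2. Thus, for some $C\ge2$,

$$d\big((k+1)\tau\big)\le C\varepsilon\,d(k\tau)+C|f-\tilde f|.$$

If $C\varepsilon\le\frac12$, then $d(0)\le2\varepsilon$ implies

$$d(k\tau)\le(C\varepsilon)^{k+1}+2C|f-\tilde f|.\tag{21}$$

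Choose an integer $k_0$ with $k_0\tau|E|\ge4C+2$, and suppose that $K=\lfloor T/\tau\rfloor\ge k_0$. Inserting (21) in (18) with $t_1=(K-k_0)\tau$ and $t_2=K\tau$ yields

$$|f-\tilde f|\le(C\varepsilon)^{K-k_0+1}.$$

A bound in the opposite direction follows from Theorem 1(i) with $\sigma=\varepsilon/C_T$, the fault (2) and $\tilde f=0$. Together, these estimates give the last result.

**Theorem 3 (Optimal threshold).** *Assume (A1) and (A2), and let $\tau>\max(\tau_1,\tau_2)$. There are $C,k_0,\varepsilon_0>0$ such that*

$$f_B(T,\varepsilon)\le(C\varepsilon)^{T/\tau-k_0}\qquad\text{for all }T\ge k_0\tau,\ 0<\varepsilon\le\varepsilon_0.$$

*If (A3) holds as well, then for every $T>0$ there are $c_T,\varepsilon_T>0$ such that*

$$f_B(T,\varepsilon)\ge c_T\,\varepsilon^{6T/T_0+9}\qquad\text{for }0<\varepsilon\le\varepsilon_T.$$

Since $f_B$ is nondecreasing in $\varepsilon$, under (A1)–(A3) it is positive for every window and every small size. For fixed small $\varepsilon$, it nevertheless decays at least exponentially in $T$.

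## 5 Example

Consider the isentropic Euler equations

$$\partial_t\rho+\partial_zq=0,\qquad\partial_tq+\partial_z\big(q^2/\rho+p(\rho)\big)=0,$$

with $p(\rho)$ a positive multiple of $\rho^\gamma$, $\gamma\ge1$. For $\gamma=2$ these are the Saint-Venant equations of a horizontal frictionless channel.

The speeds are $q/\rho\mp c_s$ with $c_s=\sqrt{p'(\rho)}$, so (A1) holds at every subsonic operating point. With $r_k=(1,\lambda_k)^\top$ one finds

$$\det[\,r_k,(r_k\cdot\nabla)r_k\,]=r_k\cdot\nabla\lambda_k=(-1)^k\big(c_s'+c_s/\rho\big)\ne0.$$

Hence (A2) and (A3) hold, and Theorems 1–3 apply.

Two-shock flows arise in a simple operation. Take $p=\rho$ and gas at rest with $\rho=1$. With the velocity $u=q/\rho$, the invariants are $w_1=u-\ln\rho$ and $w_2=u+\ln\rho$. A shock that raises $\ln\rho$ by $\xi$ changes the velocity by $\pm U$, where $U=2\sinh(\xi/2)$. The jumps of the invariants are

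$$|s|=U+\xi,\qquad |w_j^--w_j^+|=U-\xi=\xi^3/24+O(\xi^5),$$

which gives $B_k(0,0)=1/192$, in agreement with (A.1).

Now fill the pipe from both ends, with $u(0,t)=U$ and $u(1,t)=-U$. Two shocks run to the centre with speed $e^{\xi/2}$ and return with speed $e^{-\xi/2}$. They leave the gas at rest, and the process repeats after the time $\cosh(\xi/2)$. This is the pattern of Figure 1.

Fix any finite window after the first reflection, and let $\xi$ be small. By Theorem 2, every sufficiently small leak is compatible with exactly the pressures and flow rates that the intact pipe shows at both ends. At this operating point $T_0=2$, and Theorem 3 reads

$$c_T\,\varepsilon^{3T+9}\le f_B(T,\varepsilon)\le(C\varepsilon)^{T/\tau-k_0}$$

for any fixed $\tau>1$, for $T\ge k_0\tau$ and for small $\varepsilon$.

## 6 Concluding remarks

In the linear theory, a threshold is needed only because of unmodelled disturbances. For the systems considered here, shocks enforce one even with a perfect model and perfect measurements. The hidden faults constructed above are very small and require specially prepared initial states. Theorem 3 shows that, for constant process faults and long windows, this smallness is unavoidable.

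The exact exponent of the threshold is not determined. For equal transport times, the slopes of the two bounds differ essentially by a factor of three. Systems with more than two equations or with straight wave curves are not covered. The optimal estimator is defined only through consistency with the data, so an implementable scheme of comparable accuracy remains to be found.

## Appendix A. The cubic coefficient in (4)

Let $X(\mu)$ be the state whose invariants are those of $w^+$, with $w_k^+$ increased by $\mu$. Then $X'=r_k$. Put $b=w_j^--w_j^+=O(s^3)$, so that $x^-=X(s)+b\,r_j+O(s^4)$. By (5), the shock speed is $\Lambda=\lambda_k(X(s/2))+O(s^2)$. The Rankine–Hugoniot condition becomes

$$\int_0^s\big(\lambda_k(X(\mu))-\Lambda\big)\,r_k(X(\mu))\,d\mu+b\,(\lambda_j-\lambda_k)\,r_j=O(s^4).$$

Multiply by $\nabla w_j$ taken at $X(s/2)$, and use

$$\lambda_k(X(\mu))-\Lambda=\big(\mu-\tfrac s2\big)\frac{\partial\lambda_k}{\partial w_k}+O(s^2),$$

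$$\nabla w_j\cdot r_k(X(\mu))=\big(\mu-\tfrac s2\big)\,\nabla w_j\cdot(r_k\cdot\nabla)r_k+O(s^2).$$

Since $\int_0^s(\mu-s/2)^2d\mu=s^3/12$, this gives

$$B_k(0,0)=\frac{\partial\lambda_k}{\partial w_k}\,\frac{\nabla w_j\cdot(r_k\cdot\nabla)r_k}{12\,(\lambda_k-\lambda_j)}\bigg|_{x=0}.\tag{A.1}$$

The first factor is nonzero by (A2). The kernel of $\nabla w_j$ is spanned by $r_k$, so the second factor is nonzero by (A3).
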